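# Sharp Limits on the Conditional Coverage of Conformal Highest Conditional Density Sets for Generic Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal highest conditional density sets (CHCDS) obtain marginal coverage by shifting an estimated density cutoff. We find the exact order of this shift and of its effect on conditional coverage. We consider a scalar response, $d$ covariates, a compact sample space, and a density estimator that is consistent together with its derivatives. The results hold for an open and dense set of the smooth positive densities whose highest density sets avoid the ends of the response range.

The rates are governed by one integer $m\le d$, the highest order of tangency between the density and its cutoff. It is positive whenever the number of intervals in the oracle set varies with the covariates, and it equals $d$ on a nonempty open set of densities. If $m\ge1$ and the density is known, $n$ calibration points give a shift of order only $(n^{1/2}\log n)^{-1}$. Yet the worst-case conditional coverage error is of order $(n^{1/2}\log n)^{-1/(m+1)}$, against $n^{-1/2}$ for HPD-split. We also find the rate in every $L^p$ norm. No fixed score that targets the oracle sets has a better worst-case rate if it has $m+1$ bounded derivatives in the response and a bounded marginal density. A simple reweighting of the shift, which falls outside this class, removes the loss.

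## 1 Background

Upper level sets of a density are the smallest sets with a given probability (Polonik, 1995; Hyndman, 1996), and several conformal methods aim at them (Lei & Wasserman, 2014). HPD-split (Izbicki et al., 2022) calibrates the probability content of an estimated level set. The CHCDS method of Sampson & Chan (2024) calibrates its height, adding one number $\hat q$ to the estimated cutoff at every covariate value. Their Theorem 2 states that $\hat q=O_P(b_n+n^{-1/2})$, where $b_n$ is the sup-norm rate of the density estimator and $n$ is the calibration size. They suggest that a small adjustment indicates good conditional coverage, and leave the details open.

Later work bounds conditional coverage for scores centred at a conditional quantile, a class that contains CHCDS. These bounds need a Lipschitz condition on the conditional distribution of the score (Plassier et al., 2025; Min et al., 2026). Ohn (2026) gives a minimax theory of conformal highest density sets under a margin condition. He points out that, for a scalar response, this condition excludes covariates at which two intervals merge. Such covariates occur whenever a smooth model has an oracle set with one interval in some places and two in others. This is a main reason for using a highest density method.

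In this paper we determine what happens in that case, for generic smooth densities and smooth estimators. The bound on $\hat q$ improves by exactly a logarithmic factor. Conditional coverage gets worse by a power of $n$, and the worst-case error can be as large as $n^{-1/(2d+2)}$, up to a logarithm. So the calibration step can suffer a curse of dimensionality even when the density is known.

## 2 Lower bound idea

Let $Y\in[0,1]$, and let $X$ have a density bounded away from zero and infinity on $\mathcal X=[-1,1]^d$. Fix $0<\alpha<1$. A *smooth density* is a positive $C^\infty$ function $g(y\mid x)$ on $[0,1]\times\mathcal X$ that integrates to one in $y$. Its cutoff is
$$c_g(x)=\inf\Big\{t:\int g(y\mid x)\,1\{g(y\mid x)\le t\}\,dy\ge\alpha\Big\}.$$
Write $c$ and $\hat c$ for the cutoffs of the true density $f$ and of an estimate $\hat f$ fitted on training data. The oracle set is $\mathcal C^*(x)=\{y:f(y\mid x)>c(x)\}$.

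Given a weight function $s$, let $\hat q$ be the $\lfloor\alpha(n+1)\rfloor$th smallest of the calibration scores $\{\hat f(Y_i\mid X_i)-\hat c(X_i)\}/s(X_i)$. The prediction set is
$$\widehat{\mathcal C}(x)=\{y:\hat f(y\mid x)>\hat c(x)+\hat q\,s(x)\}.\tag{1}$$
The choice $s=1$ is CHCDS, and $s=\hat c$ is its multiplicative version.

Let $\operatorname{cov}(x)=\int_{\widehat{\mathcal C}(x)}f(y\mid x)\,dy$, and let $\operatorname{cov}_0(x)$ be the same quantity for the unadjusted set, with $\hat q$ replaced by zero. The worst-case errors are
$$\Delta=\sup_x|\operatorname{cov}(x)-(1-\alpha)|,\qquad \Delta_0=\sup_x|\operatorname{cov}_0(x)-(1-\alpha)|.$$

The mechanism can be described informally. Say that $f$ has a *contact of order* $k\ge1$ at $(x,y)$ if $y$ is a root of $f(\cdot\mid x)-c(x)$ of multiplicity $k+1$. Near such a point, moving the cutoff by $q$ can change the coverage by $|q|^{1/(k+1)}$. A contact of order $k$ imposes $k$ equations on $x$, so contacts of order up to $d$ can survive perturbation of $f$. Higher orders do more damage on smaller sets of covariates, and the dominant order depends on the norm.

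Contacts also make the marginal density of the score diverge logarithmically at zero, which shrinks $\hat q$. The adjustment is therefore unusually small in the very models where it does most harm.

## 3 Theoretical Properties

All proofs are in the Supplementary Material. We write $A\lesssim B$ if $A/B$ is bounded, and $A\asymp B$ if $B/A$ is bounded as well. A subscript $P$ means bounded in probability. The norm $\|\cdot\|_p$ is taken under the law of $X$, with $\|\cdot\|_\infty$ the supremum. Smooth densities carry the $C^\infty$ topology.

**Assumption 1.** The function $f$ is a smooth density, and $f(0\mid x),f(1\mid x)<c(x)$ for all $x\in\mathcal X$.

Suppose that $f(\cdot\mid x)-c(x)$ has finitely many roots $y_1<\dots<y_N$, with finite multiplicities $k_i+1$. Put $y_0=0$ and $y_{N+1}=1$, and let $I$ index the gaps $(y_i,y_{i+1})$ on which $f<c(x)$. With $t=c(x)$,
$$\partial_y^j\{f(y_i\mid x)-t\}=0\qquad(0\le j\le k_i,\ 1\le i\le N),\tag{2}$$
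$$W:=\sum_{i\in I}\int_{y_i}^{y_{i+1}}f(y\mid x)\,dy=\alpha.\tag{3}$$
We say that $f$ is *nondegenerate at $x$* if, in addition, the Jacobian of (2)–(3) in $(x,t,y_1,\dots,y_N)$ has full row rank at this solution.

**Assumption 2.** The density $f$ is nondegenerate at every $x\in\mathcal X$. Its largest contact order $m$ is attained at an interior point of $\mathcal X$. If there is no contact, we set $m=0$.

**Assumption 3.** The calibration pairs are independent copies of $(X,Y)$, independent of the training data. The estimate $\hat f$ is a smooth density. As $n\to\infty$, it converges to $f$ uniformly in probability, and so does each of its derivatives.

**Assumption 4.** The weight $s$ is continuous and depends only on the training data. For a constant $S$, it takes values in $[1/S,S]$ with probability tending to one.

Assumption 3 asks for no rate. It covers $\hat f=f$ and consistent estimators in smooth parametric models. The first theorem shows that Assumption 2 describes the typical case.

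**Theorem 1.** *Among densities satisfying Assumption 1, those satisfying Assumption 2 form an open and dense set. On this set $m$ is locally constant, and its possible values are exactly $0,1,\dots,d$. If the number of intervals in $\mathcal C^*(x)$ varies with $x$, then $m\ge1$.*

Let $B_g(x,q)$ be the Lebesgue measure of the set of $y$ at which $g(y\mid x)$ lies between $c_g(x)$ and $c_g(x)+q$. For $1\le p\le\infty$, define
$$\omega_p(q)=q^{\kappa_p}\{\log(1/q)\}^{\nu_p},\qquad \kappa_p=\min_{k=0,\dots,m}\Big(\frac1{k+1}+\frac k{2p}\Big).$$
Here $\nu_p=1/p$ if $p=k(k+1)/2$ for some $k\in\{1,\dots,m\}$, and $\nu_p=0$ otherwise.

**Theorem 2.** *Under Assumptions 1 and 2, there are a neighbourhood $\mathcal U$ of $f$ and a constant $C$ such that, uniformly over $g\in\mathcal U$ and $0<|q|\le1/C$,*
$$\operatorname{pr}\{B_g(X,q)>r\}\asymp\prod_{j=1}^m\min(1,|q|r^{-j}),\qquad 0<r\le |q|^{1/(m+1)}/C.\tag{4}$$
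*Moreover, $\|B_g(\cdot,q)\|_p\asymp\omega_p(|q|)$ for each fixed $1\le p\le\infty$.*

For the main result, put
$$\delta_n=n^{-1/2}+|E_X\operatorname{cov}_0(X)-(1-\alpha)|,\qquad 
\epsilon_n=\begin{cases}\delta_n,&m=0,\\ \delta_n/\log(1/\delta_n),&m\ge1.\end{cases}$$
If $\sup|\hat f-f|=O_P(b_n)$, then $\Delta_0=O_P(b_n)$ and $\delta_n=O_P(b_n+n^{-1/2})$.

**Theorem 3.** *Under Assumptions 1–4, the following hold.*

*(i) $|\hat q|\asymp_P\epsilon_n$.*

*(ii) $\|\operatorname{cov}-\operatorname{cov}_0\|_p\asymp_P\omega_p(\epsilon_n)$ for each $1\le p\le\infty$.*

*(iii) If $m\ge1$, then*
$$\Delta\asymp_P\Delta_0+\epsilon_n^{1/(m+1)}\gtrsim_P(n^{1/2}\log n)^{-1/(m+1)}.$$

*(iv) Let $\hat f=f$ and let $s$ be fixed. Suppose that $m\ge2$, or that $m=1$ and some contact at an interior $x$ is a local minimum in $y$. Then*
$$\sup_x\{1-\alpha-E\operatorname{cov}(x)\}\asymp(n^{1/2}\log n)^{-1/(m+1)}.$$

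By (iii), the error of a smooth estimator cannot cancel the error caused by the adjustment. By (iv), the loss survives as undercoverage after averaging over the calibration sample.

One might hope to do better with a different smooth score. The next theorem rules this out, unless the score is more concentrated near zero than the CHCDS score.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $m\ge1$, and let $2\le j\le m+1$. Let $V(x,y)$ be a fixed measurable score such that:*

- *$\{y:V(x,y)>0\}=\mathcal C^*(x)$ for every $x$;*
- *$V(x,\cdot)$ is $C^j$ and $\sup_{x,y}|\partial_y^jV|<\infty$;*
- *$\operatorname{pr}\{|V(X,Y)|\le q\}=O\{q\log(1/q)\}$ as $q\downarrow0$.*

*Then the split conformal set $\{y:V(x,y)>\hat q\}$, calibrated on $n$ independent copies of $(X,Y)$, has $\Delta\gtrsim_P(n^{1/2}\log n)^{-1/j}$.*

The third condition holds for every score with a bounded marginal density. By Theorem 2 it also holds for $V=f-c$. Thus CHCDS with a known density is rate optimal in this class when $j=m+1$.

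The loss can be removed by letting the weight vanish at contacts. Take
$$s(x)=\min_y\big\{|\hat f(y\mid x)-\hat c(x)|+|\partial_y\hat f(y\mid x)|\big\}.\tag{5}$$
Where $s(x)=0$, define the score as $+\infty$ if $\hat f>\hat c$ and as $-\infty$ otherwise. This is still a split conformal method whose sets are level sets of $\hat f$. It needs no integration once $\hat c$ is available.

**Theorem 5.** *Under Assumptions 1–3, the set (1) with weight (5) has $\Delta=O_P(\Delta_0+n^{-1/2})$, whatever the value of $m$.*

## 4 Examples

**Every order occurs.** Fix $0\le m\le d$. Choose a polynomial that is negative at $0$ and $1$, has a root $y^*\in(0,1)$ of multiplicity $m+1$, and has only simple roots otherwise. Arrange that it is negative on a subset of $[0,1]$ of length $l\in(\alpha,1)$. Multiply it by a positive smooth function to obtain $h>-1$ whose positive and negative parts both integrate to $l-\alpha$. Then $1+h$ is a density with cutoff $1$. Set
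$$f(y\mid x)=1+h(y)+\eta\sum_{j=1}^m x_j\psi_j(y).\tag{6}$$
The $\psi_j$ are smooth and integrate to zero. For $j<m$, we take $\psi_j(y)=(y-y^*)^j$ near $y^*$. We take $\psi_m$ to vanish near the roots of $h$ and to have a nonzero integral over $\{h<0\}$.

For small $\eta>0$, this model satisfies Assumptions 1 and 2 with contact order $m$; see Section S2.1. It is linear in the covariates. With $m=d$, CHCDS with the true density has error $\Delta\asymp_P(n^{1/2}\log n)^{-1/(d+1)}$, under (6) and under every nearby smooth density.

**The term $b_n$ is needed.** Let $f$ satisfy Assumptions 1 and 2, and take $\hat f=(1-b_n)f+b_n$ with $b_n\downarrow0$. The complement $A$ of the unadjusted set is a lower level set of $f$, and
$$\alpha-\int_Af=b_n\Big(|A|-\int_Af\Big).$$
The bracket is nonnegative and has a positive limit at each $x$, so $\delta_n\asymp b_n+n^{-1/2}$. By Theorem 3(i), the bound of Sampson & Chan is attained when $m=0$. Under our assumptions it improves by exactly a logarithmic factor when $m\ge1$.

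**Exponents.** With a known density, the $L^p$ coverage error is $n^{-\kappa_p/2}$ up to logarithms. The table lists $\kappa_p/2$.

| | $p=1$ | $p=2$ | $p=4$ | $p=8$ | $p=\infty$ |
|---|---|---|---|---|---|
| $m=0$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $m=1$ | 1/2 | 3/8 | 5/16 | 9/32 | 1/4 |
| $m=2$ | 1/2 | 3/8 | 7/24 | 11/48 | 1/6 |
| $m=3$ | 1/2 | 3/8 | 7/24 | 7/32 | 1/8 |

For every $m\ge1$, the mean squared conditional coverage error has order $n^{-3/4}(\log n)^{-3/2}$ in probability. For HPD-split with a known density it has order $n^{-1}$, since the conditional coverage then equals the marginal coverage.

## 5 Discussion

A small conformal adjustment should be read with care. It can reflect a tangency between the density and its cutoff, and then a small change in height moves a much larger probability. Tangencies arise in ordinary models. In the mixture simulation of Sampson & Chan, the oracle 90% set splits in two near $x=-0.18$, although that model has an unbounded response and lies outside our formal setting.

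The results are asymptotic, and their constants depend on $f$. Errors of the largest order occur on a small set of covariates, of probability about $\epsilon_n^{m/2}$, and the $L^1$ rate is unaffected. We have not treated multivariate responses or estimators whose derivatives are inconsistent.

---

# Supplementary Material

Section S1 reduces the density to a polynomial near each contact. Section S2 proves the theorems. Section S3 compares the results and the techniques with earlier work.

## S1 Local Form of the Density

The cutoff $c_g(x)$ depends continuously on $g(\cdot\mid x)$ in the sup-norm. Indeed, the law of $g(Y\mid x)$ under $g$ varies weakly continuously, and its $\alpha$ quantile is unique because its support is connected. In particular, Assumption 1 is an open condition.

A *path* is a family of smooth densities $g_\tau$, jointly smooth in $(y,x,\tau)$, with $g_0=f$. The following device is the special curve lemma of Kriegl & Michor (1997).

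**Lemma 1.** *Let $\mathcal P(g,C)$ be a statement that remains true when $C$ increases. Suppose that for every path there is a $C$ such that $\mathcal P(g_\tau,C)$ holds for all small $\tau$. Then $\mathcal P(g,C)$ holds for one $C$ and all $g$ in a neighbourhood of $f$.*

*Proof.* Otherwise there are $g^{(j)}$ with $\|g^{(j)}-f\|_{C^j}\le2^{-j^2}$ for which $\mathcal P(g^{(j)},j)$ fails. Take a smooth $0\le\chi\le1$ supported in $(3/4,3/2)$ with $\chi(1)=1$. The series
$$g_\tau=f+\sum_j\chi(2^j\tau)(g^{(j)}-f)$$
converges in every $C^K$ norm, and its terms have disjoint supports in $\tau$. It defines a path that passes through $g^{(j)}$ at $\tau=2^{-j}$, a contradiction. ∎

Now fix a path. Extend it smoothly to $x$ slightly outside $\mathcal X$ and renormalize. Throughout, $\tau$ and $q$ are small. Constants may depend on the path, but not on $\tau$, $x$, $q$ or $r$.

Suppose first that $f$ has no contact at $x_0$. For $x$ near $x_0$ and levels near the cutoff, the roots are simple and boundedly many, with slopes bounded away from zero. Hence $B_{g_\tau}(x,q)\lesssim|q|$. Nondegeneracy also holds there: (2) has full rank in the roots, and raising $t$, with the roots following, increases $W$ at a positive rate.

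At contacts we use the following normal form (Hörmander, 1990, Theorem 7.5.13). Let $F(y,\xi)$ be smooth, and let $F(\cdot,\xi_0)-F(y^*,\xi_0)$ have a root of multiplicity $k+1\ge2$ at $y^*$. Then there is a smooth $\phi(z,\xi)$, with $\phi(0,\xi_0)=y^*$ and $\partial_z\phi>0$, such that near $(0,\xi_0)$
$$F\{\phi(z,\xi),\xi\}=\pm z^{k+1}+\sum_{j=0}^{k-1}a_j(\xi)z^j.$$
The $a_j$ are smooth, and $a_j(\xi_0)=0$ for $j\ge1$.

Let $f$ be nondegenerate at $x_0$, with contacts of orders $k_1\ge\dots\ge k_\ell\ge1$. Apply the normal form at each contact with $\xi=(x,\tau)$. On disjoint intervals $y=\phi_i(z,x,\tau)$, $|z|\le z_0$, we obtain
$$g_\tau(y\mid x)=v(x,\tau)+P_i(z),\qquad P_i(z)=\pm z^{k_i+1}+\sum_{j=0}^{k_i-1}\theta_{ij}(x,\tau)z^j .$$
We choose $v$ so that $\theta_{10}=0$. The vector $\theta$ of the remaining coefficients vanishes at $(x_0,0)$. For a Borel set $A$ and a smooth function $\psi(y,x,\tau)$, define
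$$L(A)=\sum_i|\{z\in[-z_0,z_0]:P_i(z)\in A\}|,\qquad 
\Gamma_\psi(x,\tau,u)=\int\psi\,1\{g_\tau\le v+u\}\,dy.$$
The measure $L$ depends only on $\theta$. Write $\Gamma$ for $\Gamma_\psi$ with $\psi=g_\tau$.

**Lemma 2.** *Let Assumption 1 hold, and let $f$ be nondegenerate at $x_0$ with at least one contact. For small $\tau$, $\theta$ can be completed to coordinates $(\theta,w,\zeta)$ for $x$ near $x_0$, where $w$ is scalar. They range over a fixed box centred at zero and have Jacobian of order one. There are constants $0<u_1\le u_0$ with the following properties.*

*(a) For every interval $A\subset[-2u_0,2u_0]$,*
$$L(A)\lesssim|\{y:g_\tau-v\in A\}|\lesssim L(A)+|A|.$$
*Each value in $[-2u_0,2u_0]$ is taken by $g_\tau-v$ at boundedly many $y$.*

*(b) For $|u|\le2u_0$, the derivative $\partial_w\Gamma_\psi$ exists and is bounded.*

*(c) For fixed $(\theta,\zeta,\tau)$, the function $u(w)=c_{g_\tau}-v$ is continuous and strictly increasing. Its range contains $[-u_1,u_1]$ and lies in $[-u_0,u_0]$. For Borel $A$, the set $\{w:u(w)\in A\}$ has measure $\lesssim L(A)+|A|$. It has measure $\gtrsim L(A)$ if $A\subset[-u_1,u_1]$.*

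*(d) The density $g_\tau$ is nondegenerate throughout the box.*

*Proof.* Outside the $\ell$ intervals, all roots at levels near $c(x_0)$ are simple, with slopes bounded away from zero. This gives (a). It also gives
$$\Gamma_\psi=R_\psi(x,\tau,u)+\sum_i\int_{-z_0}^{z_0}\psi(\phi_i,x,\tau)\,\partial_z\phi_i\,1\{P_i(z)\le u\}\,dz,\tag{S1}$$
where $R_\psi$ is smooth. Indeed, $R_\psi$ is an integral over intervals whose endpoints are $0$, $1$, $\phi_i(\pm z_0,x,\tau)$ or simple roots.

Put $t=v+u$. Passing from $y$ to $z$ multiplies the equations (2) at each contact by an invertible triangular matrix. This changes neither their solutions nor their rank at a solution. At the base point, the differentials of the equations for contact $i$ are
$$d\theta_{i0}-du,\qquad j!\,d\theta_{ij}\quad(1\le j<k_i),\qquad\pm(k_i+1)!\,dz_i.$$
Nondegeneracy therefore makes the components of $\theta$ have independent differentials in $x$.

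For $\tau=0$, the nearby solutions of (2) are given by $z_i=0$, $\theta=0$ and $u=0$, and on them $W=\Gamma$. By nondegeneracy again, $\Gamma(\cdot,0,0)$ has a nonzero differential on $\{\theta=0\}$. We may thus complete $\theta$ by linear functions $(w,\zeta)$ of $x-x_0$ so that $\partial_w\Gamma<0$ at the base point.

In these coordinates the indicators in (S1) do not involve $w$. By dominated convergence, $\partial_w\Gamma_\psi$ exists and is continuous in all variables. This proves (b), and $-\partial_w\Gamma\asymp1$ after shrinking the box and $u_0$. By continuity of the cutoff, we may shrink the box further so that $|u(w)|\le u_0$.

Suppress $(\theta,\zeta,\tau)$. Since $\Gamma\{w,u(w)\}=\alpha$, for $w<w'$ we have
$$\Gamma\{w,u(w')\}-\Gamma\{w,u(w)\}=\Gamma\{w,u(w')\}-\Gamma\{w',u(w')\}\asymp w'-w.$$
So $u$ is strictly increasing. By (a), the interval $A=[u(w),u(w')]$ satisfies $L(A)\lesssim w'-w\lesssim L(A)+|A|$. These comparisons of measures extend from intervals to Borel sets.

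At $(\theta,\zeta,\tau)=0$ we have $u(0)=0$, so $u$ has opposite signs at the two ends of the range of $w$. Shrinking the ranges of $\theta$, $\zeta$ and $\tau$ now provides $u_1$ and proves (c).

For (d), let the roots of $P_i-u$ have multiplicities $k_{i\nu}+1$. Then $\sum_\nu k_{i\nu}\le\deg P_i'=k_i$. Varying $(\theta,u)$ adds an arbitrary polynomial of degree less than $k_i$ to each $P_i-u$, independently over $i$. By Hermite interpolation, the equations (2) with $j<k_{i\nu}$ have full rank in $(\theta,u)$. Their derivatives in the roots vanish.

Each remaining equation in (2) involves just one root and has a nonzero derivative in it. Hence (2) has full rank. Finally, moving $w$, with the outer simple roots following, preserves (2) and changes $W=\Gamma$ at a nonzero rate. ∎

Under Assumption 2, finitely many such boxes and contact-free neighbourhoods cover $\mathcal X$ for all small $\tau$. If $m\ge1$, we also fix a *main box*, which has $k_1=m$ and lies inside $\mathcal X$.

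By Lemma 1, two further facts hold uniformly for $g$ near $f$ and $x\in\mathcal X$:
$$\text{each level near }c_g(x)\text{ is taken boundedly many times,}\qquad B_g(x,q)\gtrsim|q|.\tag{S2}$$
The second holds because $g$ is Lipschitz in $y$ and, by compactness, its cutoff stays away from both its minimum and its maximum.

Write $\Pi_k(q,r)=\prod_{j=1}^k\min(1,qr^{-j})$. Multiplying $r$ by a constant changes $\Pi_k$ by at most a constant factor.

**Lemma 3.** *Let $P(z)=\pm z^{k+1}+\sum_{j<k}a_jz^j$ with $k\ge1$. For $0<q<1$, put*
$$\rho(z)=\min_{1\le j\le k+1}\{q/|P^{(j)}(z)|\}^{1/j}.$$

*(a) If $P$ varies by at most $2q$ on an interval $J$, then $|J|\lesssim\rho(z)$ for all $z\in J$.*

*(b) If $\rho(z)>4r$, then $P$ varies by less than $q$ on $[z-r,z+r]$.*

*(c) In a fixed box of $(z,a_1,\dots,a_{k-1})$ centred at zero, the set $\{\rho>r\}$ has volume $\asymp\Pi_k(q,r)$ if $r<\{q/(k+1)!\}^{1/(k+1)}$. Otherwise it is empty.*

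*Proof.* Equivalence of norms on polynomials of degree at most $k+1$ gives $|P^{(j)}|\lesssim q|J|^{-j}$ on $J$, which is (a). For (b), Taylor's formula bounds $|P(z')-P(z)|$ by $q(e^{1/4}-1)<q/2$ when $|z'-z|\le r$.

For (c), consider the map $(z,a_1,\dots,a_{k-1})\mapsto(t_1,\dots,t_k)$ with $t_j=P^{(j)}(z)$. The value $t_k$ determines $z$, then $t_{k-1}$ determines $a_{k-1}$, and so on. The map is therefore a diffeomorphism of $\mathbb R^k$ with constant Jacobian, and it fixes zero. The image of the box lies between two cubes centred at zero. For $r$ in the stated range, $\rho>r$ means exactly that $|t_j|<qr^{-j}$ for all $j\le k$. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

*Bounds on $m$.* The system (2)–(3) has $\sum k_i+N+1$ equations and $d+1+N$ unknowns, so $m\le d$. If $m=0$, all roots are simple. Their number is then locally constant in $x$, and hence constant.

*Openness.* Along any path, Section S1 shows that $g_\tau$ is nondegenerate everywhere and has no contact of order above $m$. If $m\ge1$, it has a contact of order $m$ in the main box, at $\theta=0$ and $u(w)=0$. Lemma 1 gives openness and the local constancy of $m$.

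*Density.* We use two standard facts (Guillemin & Pollack, 1974). The critical values of a smooth real function on a manifold form a null set. Also, if zero is a regular value of a smooth map $\Phi(\lambda,\xi)$, then it is a regular value of $\Phi(\lambda,\cdot)$ for almost every $\lambda$.

Let $\lambda(y)$ range over the polynomials of degree at most $4d+8$ with integral zero. Fix a relatively open face of $\mathcal X$, allowing the interior and the vertices. Fix also positive integers $k_1,\dots,k_\ell$ with sum at most $d+2$. Consider (2) for $f+\lambda$, with $x$ in this face and distinct $y_i\in(0,1)$.

This system has full rank in $\lambda$ alone. Hermite interpolation prescribes the derivatives, and a multiple of $\prod_i(y-y_i)^{2k_i+2}$ then corrects the integral. Hence, for almost every $\lambda$, all these systems have full rank in $(x,t,y_1,\dots,y_\ell)$ at every solution. Fix such a $\lambda$, as small as we wish.

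When $\sum k_i=d+2$ there are more equations than unknowns, so there is no solution. Thus the critical points of $f+\lambda$ in $(0,1)$ at any one level have total order at most $d+1$. A level above both endpoint values therefore has finitely many roots, each of finite multiplicity. Adding the simple roots to (2) preserves full rank.

Now take $f_\mu=(1-\mu)(f+\lambda)+\mu$, which satisfies Assumption 1 for small $\lambda$ and $\mu$. Its equations (2) are those of $f+\lambda$, after an affine change of $t$. Its equation (3) reads
$$W_\mu:=(1-\mu)W+\mu\Lambda=\alpha,$$
where $W$ refers to $f+\lambda$ and $\Lambda$ is the total length of the gaps in $I$. At the cutoff of $f_\mu$ these gaps form a proper lower level set, so $W<\Lambda$.

For each face, list of multiplicities and set $I$, the full-rank solutions of (2) with $W<\Lambda$ form a manifold. There are countably many such manifolds. Choose a small $\mu$ that is a regular value of $(\alpha-W)/(\Lambda-W)$ on all of them. Where this ratio equals $\mu$, its differential is $-dW_\mu/(\Lambda-W)$. So $f_\mu$ is nondegenerate at every $x$, even when $x$ is restricted to its face.

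By the implicit function theorem, a solution of (2)–(3) on the boundary of $\mathcal X$ then persists when the frozen coordinates move inward. No new roots appear, by Rolle's theorem, and the signs between the roots are unchanged. So $t$ remains the cutoff. Every contact order is therefore attained in the interior, and $f_\mu$ satisfies Assumption 2.

*The example.* For $m=0$, model (6) has no contact. Let $m\ge1$ and $x=0$. The equations (2) at $y^*$ have differentials that are nonzero multiples of $dt,dx_1,\dots,dx_{m-1},dy^*$. Each simple root contributes its own differential. Equation (3) is the only one that involves $dx_m$. So $f$ is nondegenerate at $0$.

By Lemma 2 for the constant path, $f$ is nondegenerate near $0$ and has no contact of order above $m$ there. Decreasing $\eta$ rescales this neighbourhood to cover $\mathcal X$. ∎

### S2.2 Proof of Theorem 2

By Lemma 1 it suffices to prove (4) and the case $p=\infty$ along a path. If $m=0$, Section S1 gives $B\asymp|q|$ at every $x$, and the theorem follows. Let $m\ge1$. We take $q>0$ and treat the shifts $\pm q$.

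*Upper bounds.* On a contact-free neighbourhood, $B\le C_1q$. In a box, Lemma 2(a) gives
$$B\le C_1\{q+L([u-q,u+q])\},\qquad u=u(w).$$
The preimages of an interval under the $P_i$ consist of boundedly many intervals. By Lemma 3(a), each has length $\lesssim q^{1/(m+1)}$ here. Hence $\sup_xB\lesssim q^{1/(m+1)}$.

If $r\le2C_1q$, then $\Pi_m(q,r)\asymp1$ and the upper bound in (4) is trivial. Otherwise $B>r$ can occur only in a box, and it implies that $u(w)$ lies in
$$\mathcal A=\{u:L([u-q,u+q])>r/(2C_1)\}.$$
Fix $(\theta,\zeta)$. Choose a maximal $q$-separated subset of $\mathcal A$, and let $A_l$ be the intervals of radius $q$ about its points. They cover $\mathcal A$, and no point lies in more than three of them. Also $L(A_l)>r/(2C_1)>q$.

Let $J_l$ be the longest interval among the preimages of $A_l$ under the $P_i$ on $[-z_0,z_0]$. Then $|J_l|\gtrsim L(A_l)\gtrsim r$. Write $\rho_i$ for the function $\rho$ of $P_i$. By Lemma 3(a), the corresponding $\rho_i$ exceeds $ar$ on $J_l$, for a constant $a>0$. Lemma 2(c) now yields
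$$|\{w:B>r\}|\lesssim\sum_lL(A_l)\lesssim\sum_l|J_l|\le3\sum_i|\{|z|\le z_0:\rho_i(z)>ar\}|.$$

Integrate over $(\theta,\zeta)$ and apply Lemma 3(c). The $i$th term vanishes unless $ar\le q^{1/(k_i+1)}$. In that case it is $\lesssim\Pi_{k_i}(q,ar)=\Pi_m(q,ar)$, because the factors with $j>k_i$ equal one. Summing over the boxes proves the upper bound in (4).

*Lower bounds.* Work in the main box. Choose $z_1\le z_0/2$, and restrict $\theta$ to a smaller fixed box, so that $|P_1|\le u_1$ on $[-2z_1,2z_1]$. Let $4r<\{q/(m+1)!\}^{1/(m+1)}$, so that $r\le z_1$ for small $q$. Fix $(\theta,\zeta)$ and put
$$Z=\{|z|\le z_1:\rho_1(z)>4r\}.$$

A maximal family of disjoint intervals $J=[z-r,z+r]$ with $z\in Z$ has at least $|Z|/(4r)$ members. Split each $J$ into the sets $J^-$ and $J^+$ on which $P_1$ is below and above its median on $J$. Each has measure $r$.

By Lemma 3(b), $u\in P_1(J^-)$ implies $P_1(J^+)\subset[u,u+q]$, and hence $L([u,u+q])\ge r$. Summing over the disjoint sets $J^-$ gives
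$$L\big(\{u\in[-u_1,u_1]:L([u,u+q])\ge r\}\big)\ge|Z|/4.$$
By Lemma 2(a) and (c), $B(x,q)\gtrsim r$ on a set of $w$ of measure $\gtrsim|Z|$. Integrating with Lemma 3(c), this holds on a set of $x$ of measure $\gtrsim\Pi_m(q,r)$. Exchanging $J^-$ and $J^+$ treats the shift $-q$. Rescaling $r$ gives the lower bound in (4), and with it $\sup_xB\gtrsim q^{1/(m+1)}$.

*Finite $p$.* By (4), the bound on the supremum, and monotonicity of the tail probability,
$$\|B\|_p^p\asymp\int_0^{q^{1/(m+1)}}r^{p-1}\Pi_m(q,r)\,dr
=\frac{q^p}{p}+\sum_{k=1}^mq^k\int_{q^{1/k}}^{q^{1/(k+1)}}r^{p-1-k(k+1)/2}\,dr.$$
Put $e_k=p/(k+1)+k/2$. The $k$th summand has order $q^{\min(e_{k-1},e_k)}$. It has an extra factor $\log(1/q)$ exactly when $p=k(k+1)/2$. In that case $e_{k-1}=e_k$ is the minimum of the convex sequence $(e_j)$. Hence $\|B\|_p\asymp\omega_p(q)$. ∎

### S2.3 Proof of Theorem 3

We may assume that $\hat f$ lies in any fixed neighbourhood of $f$ and that $1/S\le s\le S$. For a fitted density $g$, put
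$$e(x)=\int f\,1\{g\le c_g\}\,dy-\alpha,\qquad 
D(x,q)=\int f\,\big[1\{g\le c_g+qs\}-1\{g\le c_g\}\big]\,dy.$$
For $g=\hat f$, we have $1-\alpha-\operatorname{cov}_0=e$ and $\operatorname{cov}_0-\operatorname{cov}=D(\cdot,\hat q)$. The function $D$ has the sign of $q$, and
$$B_g(x,q/S)\lesssim|D(x,q)|\lesssim B_g(x,Sq).\tag{S3}$$

*Parts (i) and (ii).* Given the training data, the score has distribution function $F(q)=\alpha+\bar e+H(q)$, where $\bar e=E_Xe(X)$ and $H(q)=E_XD(X,q)$. By (S2), $H$ is continuous on a fixed interval about zero. By Theorem 2, $|H(q)|\asymp\omega_1(|q|)$ there.

Write $\hat q=F^{-1}(U)$, where $U$ is the $\lfloor\alpha(n+1)\rfloor$th smallest of $n$ independent uniform variables. The variable $Z_n=n^{1/2}(U-\alpha)$ is independent of $\bar e$ and has a nondegenerate normal limit. Treating bounded and large $|t|$ separately, we get
$$\lim_{\eta\downarrow0}\ \limsup_n\ \sup_t\ \operatorname{pr}\{|Z_n-t|\le\eta(1+|t|)\}=0.$$
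So $T=U-\alpha-\bar e$ satisfies $|T|\asymp_P\delta_n$.

Since $\delta_n\to0$ in probability, $H(\hat q)=T$ with probability tending to one. Now $\omega_1(q)=q$ if $m=0$, and $\omega_1(q)=q\log(1/q)$ if $m\ge1$. Inverting gives (i). Part (ii) follows from (S3) and Theorem 2.

*Part (iii).* Put $r=|q|^{1/(m+1)}$. We claim that
$$\sup_x|e(x)+D(x,q)|\gtrsim r,\tag{S4}$$
uniformly over $g$ near $f$, small $q$, and weights with values in $[1/S,S]$. By Lemma 1 we may take $g=g_\tau$.

In the main box set $\theta=0$ and $\zeta=0$, so that $P_i=\pm z^{k_i+1}$. For a constant $M\ge1$, use Lemma 2(c) to choose $w'$ and $w''$ with
$$u(w')=-q/(2S),\qquad u(w'')=(M+S)|q|.$$
At $w'$, the band between $u$ and $u+qs$ contains $[-|q|/(2S),|q|/(2S)]$. Hence $|D|\ge ar$ there, with $a>0$ independent of $M$.

At $w''$, the band lies in $[M|q|,(M+2S)|q|]$. Since $1/(m+1)\le1/(k_i+1)\le1/2$, we have $|D|\lesssim M^{-1/2}r+|q|$ there. Fix $M$ so that $|D|\le ar/3$ at $w''$ for all small $q$.

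Next write $f-g_\tau=\tau\psi$ with $\psi$ smooth. Then $e=\tau\Gamma_\psi\{w,u(w)\}$. The interval between $u(w')$ and $u(w'')$ has length and $L$-measure $O(r)$, so $|w''-w'|=O(r)$. By Lemma 2(a) and (b), the values of $e$ at the two points differ by $O(|\tau|r)$. This is at most $ar/3$ for small $\tau$. The values of $e+D$ therefore differ by at least $ar/3$, which proves (S4).

Thus $\Delta\gtrsim|\hat q|^{1/(m+1)}$. Theorem 2 gives $|\Delta-\Delta_0|\lesssim|\hat q|^{1/(m+1)}$. Together these yield $\Delta\asymp\Delta_0+|\hat q|^{1/(m+1)}$, and (iii) follows from (i).

*Part (iv).* Here $e=0$ and $\epsilon_n\asymp(n^{1/2}\log n)^{-1}$. If $|T|\le n^{-1/8}$, then $|\hat q|\lesssim|T|/\log n$. The complementary event has probability $O(n^{-3/4})$ by Chebyshev's inequality, and $\hat q$ is bounded. So $E|\hat q|\lesssim\epsilon_n$. Theorem 2 and Jensen's inequality now give the upper bound. The normal limit also gives a constant $0<a\le1$ with $\operatorname{pr}(\hat q>a\epsilon_n)\ge1/4$ for large $n$.

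For the lower bound, let $Q$ be a polynomial of degree $m+1$ with the same leading coefficient as $P_1$ and no term in $z^m$. Fix a small $\eta>0$. By Lemma 2(c), for each small $\sigma>0$ the main box contains a point $x_\sigma$ at which
$$P_1(z)-u(w)=\sigma^{m+1}Q(z/\sigma),\qquad P_i(z)=\pm z^{k_i+1}+\eta\quad(i\ge2).\tag{S5}$$

Choose $Q$ with one double root that is a local minimum, and with all other roots simple. If $m\ge2$, take a translate of $\pm z^2\prod_{j=1}^{m-1}(z-r_j)$, with distinct nonzero $r_j$ of suitable signs. If $m=1$, centre the main box at the given local minimum, label that contact first, and take $Q=z^2$. Then
$$|\{0\le Q\le t\}|\gtrsim t^{1/2}\quad(0<t\le1),\qquad |\{-t\le Q\le0\}|\lesssim t\quad(t>0).$$
The $P_i$ with $i\ge2$ have no critical value near zero, so they contribute $O(|q|)$ to the band. Lemma 2(a) and (S3) give
$$D(x_\sigma,q)\gtrsim\sigma(q/\sigma^{m+1})^{1/2}\quad(0<q\le\sigma^{m+1}),\qquad 
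|D(x_\sigma,q)|\lesssim|q|\sigma^{-m}\quad(q<0).$$
The second bound is trivial when $|q|$ is not small.

Take $\sigma^{m+1}=M\epsilon_n$ with $M\ge1$. Since $D$ increases with $q$,
$$1-\alpha-E\operatorname{cov}(x_\sigma)=E\,D(x_\sigma,\hat q)\ge\sigma(a'M^{-1/2}-C'M^{-1}),$$
where $a',C'>0$ do not depend on $M$. A large fixed $M$ completes the proof. ∎

### S2.4 Proof of Theorem 4

The distribution function of $V(X,Y)$ equals $\alpha$ at zero. With $U$ as above, $|\hat q|\le q$ therefore implies $|U-\alpha|\le\operatorname{pr}(|V|\le q)$. Take $q=\eta/(n^{1/2}\log n)$ and let $\eta\downarrow0$ after $n\to\infty$. The normal limit of $U$ gives $|\hat q|\gtrsim_P(n^{1/2}\log n)^{-1}$.

Use (S5) with a polynomial $Q$ that has $m+1$ simple roots in $(-1,1)$. Let $J$ be the image of $[-\sigma,\sigma]$ under $\phi_1$. This interval has length $O(\sigma)$. Both $J\cap\mathcal C^*(x_\sigma)$ and $J\setminus\mathcal C^*(x_\sigma)$ have length $\gtrsim\sigma$.

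The interval $J$ contains $m+1\ge j$ boundary points of $\mathcal C^*(x_\sigma)$, and $V(x_\sigma,\cdot)$ vanishes at each by continuity. By Rolle's theorem, each of its derivatives of order less than $j$ has a zero in $J$. Integrating $j$ times gives $|V(x_\sigma,\cdot)|\le C\sigma^j$ on $J$.

Choose $\sigma$ so that $C\sigma^j=\min(|\hat q|,q_0)/2$, for a small constant $q_0$. If $\hat q>0$, the conformal set at $x_\sigma$ lies in $\mathcal C^*(x_\sigma)\setminus J$. If $\hat q<0$, it contains $\mathcal C^*(x_\sigma)\cup J$. In both cases $\Delta\gtrsim\sigma$, which proves the theorem. ∎

### S2.5 Proof of Theorem 5

Define $D$, $H$ and $T$ as in Section S2.3, now with the weight (5). This weight is bounded above, and $D(x,q)=0$ where $s(x)=0$.

Let $s(x)>0$ and let $|q|\le1/2$ be small. On the band $|\hat f-\hat c|\le|q|s(x)$, definition (5) forces $|\partial_y\hat f|\ge s(x)/2$. By (S2), the integral of $|\partial_y\hat f|$ over this band is $\lesssim|q|s(x)$. So the band has length $\lesssim|q|$, and $\sup_x|D(x,q)|\lesssim|q|$.

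In the other direction, (S2) gives $|H(q)|\gtrsim|q|\,E_Xs(X)$. The weight converges uniformly in probability to its version for $f$. That version is continuous and is positive wherever there is no contact. Such points exist: if $m\ge1$, then for fixed $(\theta,\zeta)$ in the main box only finitely many $w$ make $u(w)$ a critical value of some $P_i$.

Hence $E_Xs(X)$ is bounded away from zero with probability tending to one. As before, $H(\hat q)=T$ with probability tending to one, so $\hat q=O_P(\delta_n)$. Therefore $\Delta\le\Delta_0+O_P(\delta_n)$, and $\delta_n\le\Delta_0+n^{-1/2}$. ∎

## S3 Comparison of Theoretical Results

Theorem 3(i) is a two-sided counterpart of Theorem 2 of Sampson & Chan (2024), under stronger smoothness assumptions. Our proofs do not use their result.

Theorem 2 of Plassier et al. (2025) assumes that the conditional distribution function of the score, composed with its marginal quantile function, is uniformly Lipschitz. With an exact conditional quantile, it bounds the calibration-averaged error by $O(n^{-1/2})$. Theorem 3(iv) shows that this hypothesis cannot be dropped, and gives the true rate for density scores with contacts. Assumption 4 of Min et al. (2026) imposes a Lipschitz condition that likewise fails at contacts.

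The lower bounds of Ohn (2026) come from having to estimate the density. Ours hold when it is known, and they concern particular classes of scores rather than all procedures. Pivotal scores such as that of HPD-split avoid the loss (Izbicki et al., 2022; Laplante, 2026). By Theorem 4, the oracle HPD-split score cannot have a bounded second derivative in $y$ when $m\ge1$.

The square-root width of a level band at a local extremum is classical, and Ohn notes it in this setting. Chen (2019) finds slower estimation rates at critical density levels. The idea that different singularities dominate different moments comes from Berry's (1977) study of random caustics. The scale $\rho$ and the integration over Taylor coefficients in Lemma 3 follow Arkhipov, Karatsuba & Chubarikov (1979), and the density argument in Theorem 1 is a form of Thom's transversality method. The additional difficulty here is that the level $c(x)$ is fixed by a probability constraint and need not be differentiable at contacts. Lemma 2(c) deals with this.
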